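# Connectedness of Union-Free Generic Sets of Partial Orders: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth of Blocher, Schollmeyer, Jansen and Nalenz is computed by enumerating certain sets of partial orders, the ufg sets. The enumeration rests on a connectedness theorem: every ufg set of size $m\ge 3$ contains one of size $m-1$. We give a short, self-contained proof without case distinctions. Start from an order that certifies the ufg property and change it one pair at a time. At the first step where it stops being a certificate, exactly one member of the set has become redundant. The same argument shows that any prescribed member can be kept. We also correct the criterion for two-element sets that accompanies the original theorem.

**Keywords:** partial orders, data depth, closure operators, union-free generic sets, well-graded families

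## 1. Introduction

Samples of *partial orders* arise, for instance, when classifiers are compared under several performance measures on many data sets. To measure how central an order is in such a sample, Blocher, Schollmeyer, Jansen and Nalenz [1] introduced the *ufg depth*. It is modeled on the simplicial depth, with *ufg sets* in the role of simplices.

The main structural result of [1] is the three-part theorem on ufg sets in its appendix. Two parts concern sets of size one and two. The third, *connectedness* (Property (P8) there), allows all ufg sets to be found by enlarging smaller ones, and its proof was deferred to a separate note. This theorem is our subject.

Two works are closest to ours. The first is that note, by Schollmeyer and Blocher [5]. It characterizes ufg sets by the existence of a certifying order, which we call a *witness*. Using formal concept analysis, it assigns two kinds of distinguishing attributes to the members of the set and treats two cases. In one case it passes to an intersection. In the other it selects a pair with the help of a linear extension and deletes pairs from the witness until a member becomes redundant. A corrigendum to [5] reports that this selection is invalid, because transitivity may still require the member chosen for removal.

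The second is the journal version [2], which contains the only valid earlier proof we know of. As the corrigendum describes it, the repair passes to a suitable suborder of the witness, for which some member is no longer needed for transitivity. The text of the repaired proof was not available to us, so our comparison with it relies on this description.

We take the witness criterion, and the idea of modifying a witness pair by pair, from [5]. Our contribution is that the modification needs no planning: *every* single-pair step inside the closure that leads from a witness to a non-witness proves the theorem. Thus we neither choose a removable member in advance nor construct a special witness. Present and absent pairs are treated alike, which removes the case distinction. The only order theory needed is that two partial orders are joined by single-pair steps through their intersection. This is classical (see Bogart [3] and Doignon and Falmagne [4]), and we include its short proof.

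Section 2 fixes notation, Section 3 recalls ufg sets, Section 4 discusses their properties, and Section 5 concludes. The formal statements and all proofs are in the appendix, which uses no result from the cited papers.

## 2. Preliminaries

Let $M$ be a finite nonempty set. A *partial order (poset)* on $M$ is a reflexive, antisymmetric and transitive subset of $M\times M$, and $\mathcal P$ denotes the set of all of them. Intersections of posets are posets. In examples we list only the non-reflexive pairs, so $\langle ab,ac\rangle$ consists of $(a,b)$, $(a,c)$ and the diagonal.

A pair $(a,b)\in p$ with $a\ne b$ is a *cover pair* of $p$ if there is no $y\notin\{a,b\}$ with $(a,y),(y,b)\in p$. The cover pairs form the *transitive reduction* $tr(p)$. Since $M$ is finite, $p$ is the reflexive and transitive hull of $tr(p)$.

Two posets *agree on* a pair $e\in M\times M$ if both contain $e$ or neither does. They are *adjacent* if they disagree on exactly one pair. A *path* is a finite sequence of posets in which consecutive terms are adjacent.

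## 3. Union-Free Generic Sets of Posets

The closure operator of [1] assigns to $S\subseteq\mathcal P$ the set

$$\gamma(S)=\Big\{q\in\mathcal P\ \Big|\ \bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\},$$

with $\gamma(\emptyset)=\emptyset$. The right inclusion says that each pair in $q$ lies in some member of $S$. The left one says that each pair missing from $q$ is missing from some member. Hence, for $q\in\mathcal P$,

$$q\in\gamma(S)\iff\text{on every pair, some member of $S$ agrees with $q$.}\tag{1}$$

In particular, $S\subseteq\gamma(S)$ and $\gamma$ is increasing. A set $S$ is *union-free generic (ufg)* if

- **(C1)** $S\subsetneq\gamma(S)$, and
- **(C2)** $\gamma(S)$ is not a union of closures of proper subsets of $S$.

We write $\mathscr S$ for the family of ufg sets. A *witness* of $S$ is a poset $q\in\gamma(S)$ such that $q\notin\gamma(S\setminus\{p\})$ for all $p\in S$. A set with at least two members is ufg exactly when it has a witness, see Lemma 1.

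**Example 1.** Subsets of ufg sets need not be ufg. On $M=\{a,b,c,d\}$, let $p_1=\langle ab\rangle$, $p_2=\langle bc\rangle$, $p_3=\langle ac\rangle$ and $p_4=\langle ad\rangle$. Then $\langle ab,bc,ac,ad\rangle$ is a witness of $\{p_1,p_2,p_3,p_4\}$. However, a poset in $\gamma(\{p_1,p_2,p_4\})$ lacks $(a,c)$, so it lacks $(a,b)$ or $(b,c)$. It therefore lies in $\gamma(\{p_2,p_4\})$ or $\gamma(\{p_1,p_4\})$, and $\{p_1,p_2,p_4\}\notin\mathscr S$.

For a probability measure $\nu$ on $\mathcal P$, give each $S\in\mathscr S$ the weight $\prod_{p\in S}\nu(p)$. The *ufg depth* $D(q,\nu)$ is the share of the total weight carried by the sets with $q\in\gamma(S)$. It is defined to be zero if the total weight is zero.

## 4. Properties of $\mathscr S$ and the UFG Depth

### 4.1. Connectedness

Although Example 1 shows that we cannot remove an arbitrary member,

> **(P1)** *every ufg set of size $m\ge3$ contains a ufg set of size $m-1$,*

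see Theorem 3. The reason is that a witness needs a member $p$ exactly when, on some pair, $p$ is the only member that agrees with it. One pair can play this role for at most one member. So changing one pair can release at most one member.

**Example 2.** Up to renaming, the corrigendum to [5] considers $p_1=\langle ac,uv\rangle$, $p_2=\langle ab\rangle$ and $p_3=\langle bc\rangle$, with witness $\langle ab,bc,ac,uv\rangle$. The difficulty there is that deleting $(u,v)$ does not release $p_1$. In our argument the path simply continues, say towards $p_2$:

$$\langle ab,bc,ac,uv\rangle,\quad\langle ab,bc,ac\rangle,\quad\langle ab,ac\rangle,\quad\langle ab\rangle .$$

The first two terms are witnesses of $\{p_1,p_2,p_3\}$. The third is not, and it is a witness of $\{p_1,p_2\}$.

The member towards which we walk is never the one released. Therefore

> **(P2)** *a ufg set can be built up from any one of its members,*

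see Corollary 4. When enumerating the ufg subsets of a numbered sample, one may thus grow each set from its member of smallest index.

### 4.2. Small Sets and Non-Triviality

The other two parts of Theorem 3 say where the enumeration starts:

> **(P3)** *no singleton is ufg, and two distinct posets form a ufg set exactly when they are not adjacent.*

In [1], the exceptional two-element sets are described instead as those whose transitive reductions differ in a single pair. Read literally, this is false. The reductions of $\langle ab\rangle$ and $\langle ab,bc,ac\rangle$ differ only in $(b,c)$, yet these two posets form a ufg set, with witness $\langle ab,ac\rangle$. The difference must be counted in the posets themselves.

The necessary condition given in [1], that $\#(tr(p_1)\setminus tr(p_2))=1$ or $\#(tr(p_2)\setminus tr(p_1))=1$, does follow from (P3). Indeed, suppose $p_1$ arises from $p_2$ by deleting $e$. Transitivity of $p_1$ makes $e$ a cover pair of $p_2$, and every other cover pair of $p_2$ remains one of $p_1$. So $tr(p_2)\setminus tr(p_1)=\{e\}$.

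The same correction applies to the description in [1] of the measures whose depth vanishes identically, see Corollary 5.

## 5. Conclusion

We have derived the connectedness of ufg sets from a single step on a path between a witness and a member of the set. Two directions suggest themselves.

**Other types of data:** A family of subsets of a finite set is *well graded* if any two members $q,r$ are joined within the family by $\#(q\triangle r)$ single-element changes [4]. Every such change creates an agreement with $r$, so the path stays between $q\cap r$ and $q\cup r$. This gives Lemma 2, the only place in the appendix where the order axioms are used. Hence all results there hold with $\mathcal P$ replaced by any well-graded family. By [4], the semiorders and the interval orders on $M$ are two such families.

**Computation:** Property (P2) reduces the number of ways in which a search has to reach the same set. We have not measured its effect on running time.

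## Appendix A. Proofs of Section 4

We begin with the witness criterion, which is Lemma 1 of [5].

**Lemma 1.** *Let $S\subseteq\mathcal P$ with $\#S\ge2$. No member of $S$ is a witness of $S$, and $S\in\mathscr S$ if and only if $S$ has a witness.*

**Proof.** A member $r$ lies in $\gamma(S\setminus\{p\})$ for any other member $p$, so it is not a witness. Every proper subset of $S$ is contained in some $S\setminus\{p\}$, and $\gamma$ is increasing. Hence (C2) holds exactly when the sets $\gamma(S\setminus\{p\})$ do not cover $\gamma(S)$, that is, when a witness exists. A witness lies in $\gamma(S)\setminus S$, so it also gives (C1). ∎

The second lemma is the classical fact about paths of posets, cf. [3, 4].

**Lemma 2.** *For all $q,r\in\gamma(S)$ there is a path from $q$ to $r$ in $\gamma(S)$ on which each step creates an agreement with $r$.*

**Proof.** Let $s\subsetneq t$ be posets. Some cover pair of $t$ lies outside $s$, since $tr(t)\subseteq s$ would imply $t\subseteq s$. Deleting it from $t$ leaves a poset, because a cover pair is not the composition of two other pairs. Repeating this gives a descending path from $t$ to $s$.

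Now descend from $q$ to $q\cap r$, and then follow a descending path from $r$ to $q\cap r$ backwards. Each step deletes a pair outside $r$ or adds a pair of $r$. All terms lie between $q\cap r$ and $q\cup r$, and hence in $\gamma(S)$. ∎

We can now prove the theorem of [1], with its second part corrected as explained in Section 4.2.

**Theorem 3.**

1. *For every $p\in\mathcal P$, we have $\{p\}\notin\mathscr S$.*
2. *For distinct $p_1,p_2\in\mathcal P$, we have $\{p_1,p_2\}\notin\mathscr S$ if and only if $p_1$ and $p_2$ are adjacent.*
3. *For every $S\in\mathscr S$ with $\#S\ge3$, there is a $p\in S$ with $S\setminus\{p\}\in\mathscr S$.*

**Proof.** *Claim 1.* Since $\gamma(\{p\})=\{p\}$, Condition (C1) fails.

*Claim 2.* For $S=\{p_1,p_2\}$, both (C1) and (C2) say that $\gamma(S)\ne S$. If $p_1$ and $p_2$ are adjacent, they are the only sets between $p_1\cap p_2$ and $p_1\cup p_2$, so $\gamma(S)=S$. Conversely, if $\gamma(S)=S$, then the path from $p_1$ to $p_2$ given by Lemma 2 contains no other poset, so they are adjacent.

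*Claim 3.* By Lemma 1, $\gamma(S)$ contains both a witness and a non-witness of $S$. By Lemma 2, it therefore contains a witness $q$ and a non-witness $q'$ that disagree on a single pair $e$.

As $q'$ is not a witness, some $p\in S$ satisfies

$$q'\in\gamma(S\setminus\{p\}).\tag{2}$$

Consider any such $p$ and apply (1). On each pair other than $e$, some member of $S\setminus\{p\}$ agrees with $q'$, and hence with $q$. Since $q\notin\gamma(S\setminus\{p\})$, no member of $S\setminus\{p\}$ agrees with $q$ on $e$. Since $q\in\gamma(S)$, it follows that

$$p\text{ is the unique member of $S$ that agrees with $q$ on $e$.}\tag{3}$$

So only one $p\in S$ satisfies (2). For every other $p'\in S$ we have $q'\notin\gamma(S\setminus\{p'\})$, and thus $q'\notin\gamma(S\setminus\{p,p'\})$. Together with (2), this says that $q'$ is a witness of $S\setminus\{p\}$. This set has at least two members, so it is ufg by Lemma 1. ∎

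Keeping track of where the path ends gives a stronger statement.

**Corollary 4.** *Let $S\in\mathscr S$ and $r\in S$. The members of $S$ can be listed as $p_1=r,p_2,\dots,p_m$ so that $\{p_1,\dots,p_k\}\in\mathscr S$ for all $2\le k\le m$.*

**Proof.** We use induction on $m=\#S$, the case $m=2$ being trivial. For $m\ge3$, take the path of Lemma 2 from a witness to $r$. Let $q'$ be its first non-witness and $q$ the preceding term, and argue as in Claim 3. On the changed pair $e$, the poset $r$ agrees with $q'$ and not with $q$. So $p\ne r$ by (3). Put $p_m=p$ and apply the induction hypothesis to $S\setminus\{p\}$. ∎

Finally, we determine when the depth is trivial.

**Corollary 5.** *The depth $D(\cdot,\nu)$ vanishes identically if and only if the support of $\nu$ consists of one poset or of two adjacent posets.*

**Proof.** The depth vanishes identically exactly when the support contains no ufg set. Claims 1 and 2 of Theorem 3 settle supports of size at most two. Among any three posets, two have cardinalities of equal parity. These two are not adjacent, so they form a ufg set. ∎
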